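# The Limits of Order-Preserving Post-Hoc Adjustment for xAUC Fairness with Several Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing methods for bipartite ranking, such as xOrder, change how protected groups are interleaved and keep the order inside each group. For one binary sensitive attribute, this can always reduce the xAUC disparity of a sample to $O(1/n)$, where every group has at least $n$ instances of each label. We determine exactly when this guarantee extends to several attributes, allowing every strict ranking that keeps the order inside each intersection of groups. With $m\ge2$ attributes taking $r_1,\dots,r_m$ values, it extends if and only if $\sum_j(r_j-1)\le3$. Thus three binary attributes can always be balanced together, while four sometimes cannot.

Beyond this threshold, the worst-case disparity as $n\to\infty$ lies between $1/3$ and $1/2$. It is exactly $1/2$ for three or more attributes, and exactly $1/3$ for two attributes of which one is binary. The threshold is unchanged when base rates are arbitrarily close and the base model is perfect or uninformative on each intersection. The positive results establish existence and carry no utility guarantee.

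## 1 Introduction

A ranked list of patients or loan applicants is usually audited more than once: for gender, for race, for age. A standard audit compares the chance that a positive instance of one group outranks a negative instance of another with the same chance when the groups are exchanged. The difference is the xAUC disparity [3]. A single list has to pass all the audits.

Cui, Pan, Zhang and Wang [1] proposed xOrder, which repairs a ranking by merging the lists of two groups without reordering either. They proved that some merge always has disparity at most $1/n$ (their Proposition 1). Fairness is therefore always feasible in their setting, and the remaining task is to retain utility. Their clinical experiments treat gender and ethnicity in separate runs.

Running such a method once per attribute does not settle the joint problem, since each run can undo the previous one. Balancing all pairs of intersectional subgroups does not settle it either. A group's positives and negatives are different mixtures of its subgroups, so parity of the parts does not give parity of the whole.

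In this paper, we find the exact range of the feasibility guarantee. Table 1 gives the disparity that the best order-preserving ranking can be forced to have on large samples.

**Table 1: Worst-case disparity as $n\to\infty$.**

| Numbers of attribute values | Disparity |
|---|---|
| one attribute; $(2,2)$; $(2,3)$; $(2,2,2)$ | $0$ |
| $(2,r)$ with $r\ge4$ | $1/3$ |
| $(r,r')$ with $r,r'\ge3$ | between $1/3$ and $1/2$ |
| three or more attributes, except $(2,2,2)$ | $1/2$ |

For example, a binary gender attribute can always be balanced together with three ethnic groups, but not always with four. The lower bounds hold for methods that see all labels, have unlimited time and ignore utility. We do not determine the exact constant in the third row.

## 2 Related Works

Kallus and Zhou [3] introduced xAUC and adjusted it with an increasing transformation of one group's scores. Beutel et al. [4] introduced pairwise ranking fairness (PRF). Several methods impose such criteria during training [5, 6, 7], and FairPOT [8] post-processes the scores of two groups by optimal transport. The closest works to ours are xOrder [1] and its extension to several disjoint groups compared in pairs [2]. Disjoint groups form a single attribute in our terminology. Our constructions start from the device that proves Proposition 1 of [1], which inserts one whole list at a balance point of another.

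Overlapping groups are well studied in classification [9, 10]. For scores and rankings, Hu et al. [11] and Cachel et al. [12] treat several attributes under parity notions that do not involve labels. There, exact parity of the intersections passes to their unions by averaging. This step fails for xAUC. Movahhedrad et al. [13] study a related effect of mixing, in which subgroup comparisons of two models' AUCs do not determine the pooled comparison. We know of no earlier characterization of when xAUC parity is attainable for overlapping attributes.

Unequal base rates also drive the impossibility theorems of Kleinberg et al. [14] and Chouldechova [15], which concern conflicts between different criteria. Our conflict is between applications of one criterion to different attributes.

## 3 Notations and Problem Settings

A data set consists of finitely many instances, each with a label in $\{0,1\}$ and $m$ sensitive attributes. Attribute $j$ takes $r_j\ge2$ values, and $\mathbf r=(r_1,\dots,r_m)$, up to order, is the *type*.

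A *group* consists of the instances with a given value of one attribute. A *cell* consists of the instances with given values of all attributes. There are $K=\prod_jr_j$ cells, some possibly empty. We write $n$ for the largest integer such that every group has at least $n$ positives and $n$ negatives, and assume $n\ge1$. A base model supplies a total order on each cell.

**Definition 1 (Cross-cell ordering).** A cross-cell ordering is a strict ranking $\succ$ of all instances that agrees with the given order on every cell.

For one binary attribute, this is the cross-group ordering of [1]. In general it covers repeated runs of xOrder on different attributes, and every strictly increasing rescoring of each cell.

For a union of cells $S$, let $P_S$ and $N_S$ be a uniformly random positive and negative instance of $S$. All draws are independent.

**Definition 2 (xAUC disparity [3]).** Put
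$$X(S,T)=\Pr[P_S\succ N_T],\qquad D(S,T)=X(S,T)-X(T,S).$$
The disparity $\Delta$ of an ordering is the maximum of $|D(S,T)|$ over pairs of groups $S,T$ of the same attribute.

For single cells we write $X_{cd}$ and $D_{cd}$. We abbreviate the union of cells 1 and 2 as $12$, and so on.

**Problem Setting.** We study
$$\delta(\mathbf r)=\lim_{t\to\infty}\ \sup_{\text{data sets of type }\mathbf r,\ n\ge t}\ \ \min_{\text{cross-cell orderings}}\Delta .$$
Proposition 1 of [1] gives $\delta(2)=0$. As in [1], disparity is measured on the strict ranking that is output. Tying all scores, or averaging $D$ over random rankings before taking its absolute value, can give zero trivially and is outside this model.

## 4 Main Results

**Theorem 1.** *If $m=1$ or $\sum_j(r_j-1)\le3$, then every data set of type $\mathbf r$ has a cross-cell ordering with $\Delta\le8/n$.*

**Theorem 2.** *If $m\ge2$ and $\sum_j(r_j-1)\ge4$, then $1/3\le\delta(\mathbf r)\le1/2$. Moreover, for these types:*

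1. *$\delta(\mathbf r)=1/2$ when $m\ge3$;*
2. *$\delta(\mathbf r)=1/3$ when $m=2$ and one attribute is binary.*

Appendices B and C contain the proofs.

Two facts explain why three binary attributes can be balanced. First, any three lists can be merged so that all six cross-list xAUCs are nearly equal. Second, the cube $\{0,1\}^3$ splits into three chains. Together they yield, for every choice of one group per attribute, an ordering that disadvantages none of the three chosen groups. A topological argument then finds a balanced ordering from these eight orderings.

## 5 Hard Data Sets

Call a cell *perfect* if all its positives precede all its negatives, and *reversed* if all its negatives precede all its positives. Every type in Theorem 2 can be reduced to a type in Table 2 by deleting attributes or values. Each attribute there is written as a partition of the nonempty cells $1,\dots,k$.

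**Table 2: The four minimal obstructions.**

| Type | Attributes | Perfect | Reversed | Bound |
|---|---|---|---|---|
| $(2,2,2,2)$ | 12/3456, 13/2456, 1234/56, 1235/46 | 1, 2, 3, 6 | 4, 5 | $1/2$ |
| $(2,2,3)$ | 12/34, 13/24, 1/23/4 | 2, 3 | 1, 4 | $1/2$ |
| $(2,4)$ | 12/34, 1/2/3/4 | 2, 3 | 1, 4 | $1/3$ |
| $(3,3)$ | 1/2/34, 12/3/4 | 1, 3 | 2, 4 | $1/3$ |

Cell $i$ has $M^{k+1-i}$ positives and $M^i$ negatives, where $M$ is large. Thus almost all positives of a group lie in its first cell, and almost all its negatives lie in its last.

In the first row, the four audits essentially compare the same number $X_{16}$ with $X_{32}$, $X_{23}$, $X_{54}$ and $X_{45}$. Order preservation forces one of the first two to be $1$ and one of the last two to be $0$. Some audit must therefore show a gap of about $1/2$ or more.

## 6 Robustness Discussion

**Similar base rates and better base models.** Table 2 uses extreme base rates and reversed cells. Neither is needed for the threshold.

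Say that a data set has *odds ratio at most $\kappa$* if all nonempty cells contain both labels and their ratios of positives to negatives are within a factor $\kappa$ of each other. Call a cell *uninformative* if its labels repeat a fixed block $L$ times, with $L\to\infty$ as the data set grows. Perfect and uninformative cells model a Bayes-optimal score whose features either determine the label or are independent of it.

**Theorem 3.** *Let $\mathbf r$ be as in Theorem 2 and let $\kappa>1$. Define $\delta_\kappa(\mathbf r)$ like $\delta(\mathbf r)$, using only data sets with odds ratio at most $\kappa$. Then*
$$\frac1{42}\cdot\frac{\kappa-1}{\kappa+1}\ \le\ \delta_\kappa(\mathbf r)\ \le\ \frac{\kappa-1}{\kappa+1}.$$
*The lower bound needs only perfect and uninformative cells.*

**The PRF metric.** Let $\mathrm{PRF}(S)=X(S,\text{all instances})$. For two groups, [1] gives parallel guarantees for xAUC and PRF. With several attributes the metrics behave differently, because PRF does pass to unions by averaging.

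**Proposition 1.** *Every data set of every type has a cross-cell ordering with $|\mathrm{PRF}(S)-\mathrm{PRF}(T)|\le2K/n$ for all groups $S,T$.*

Appendices D and E prove these statements.

## 7 Conclusion

The feasibility guarantee behind xOrder extends to any single attribute, to the types $(2,2)$, $(2,3)$ and $(2,2,2)$, and to no other type. For every other type, a method that outputs a strict ranking and guarantees vanishing xAUC disparity must sometimes reverse two people who share all sensitive attributes. Two questions remain open: the exact value of $\delta(r,r')$ for $r,r'\ge3$, and a practical algorithm for Theorem 1 that also controls utility.

## Appendix A: Analysis on Cross-Cell Orderings

### A.1 Fractional orderings

Replace each cell by an interval in which its $i$-th lowest instance occupies $(i-1,i]$ and keeps its label. A *fractional ordering* is a bounded score function $f$ on the disjoint union of these intervals that is strictly increasing on each cell. Draw $P_S$ and $N_S$ by Lebesgue measure and compare them by $f$.

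Ties have probability zero. Hence, by dominated convergence, $X(S,T)$ is continuous under almost everywhere convergence of fractional orderings. Convex combinations of fractional orderings are fractional orderings, and so are their shifts by a constant on each cell. Let $K_S$ be the number of cells in $S$.

**Lemma 1 (Rounding).** *Every fractional ordering can be rounded to a cross-cell ordering so that $X(S,T)$ changes by at most $(K_S+K_T)/(2n)$, for all unions of cells $S,T$ with at least $n$ instances of each label.*

*Proof.* Let $g$ give each instance the value of $f$ at its midpoint. Fix a threshold, strict or weak. In each cell, at most one instance straddles it under $f$, so the sets above it under $f$ and $g$ differ by length at most $1/2$.

Replace $f$ by $g$ first for $P_S$ and then for $N_T$. This shows that both $\Pr[g(P_S)>g(N_T)]$ and $\Pr[g(P_S)\ge g(N_T)]$ are within the stated distance of $X(S,T)$. Now sort by $g$ and break ties arbitrarily. ∎

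We may add a positive and a negative interval of length $\eta$ to every cell, including the empty ones. Deleting them again changes each $X(S,T)$ above by at most $2K\eta/n$. The data set has finitely many cross-cell orderings, so we can let $\eta,\varepsilon\to0$ and obtain the following reduction.

> To prove $\Delta\le b+\max(K_S+K_T)/n$, with the maximum over compared groups, it suffices to assume that every cell contains both labels and to find, for each $\varepsilon>0$, a fractional ordering with $\Delta\le b+2\varepsilon$.

We work in this setting in the rest of Appendix A and in Appendices B, C.2, C.3 and E. Statements about order ignore null sets.

### A.2 Nesting

A *list* $W$ is a union of cells with a fixed fractional ordering of its own. Put
$$h_W(x)=\tfrac12\Pr[x\succ P_W]+\tfrac12\Pr[x\succ N_W]\qquad(x\in W).$$
This function is strictly increasing on each cell and induces the order of $W$. It is uniform on $[0,1]$ under the equal mixture of $P_W$ and $N_W$.

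A *cut* $c_W\in[0,1]$ splits $W$ into $W^+=\{h_W>c_W\}$ and the rest, $W^-$. By uniformity,
$$\Pr[P_W\in W^+]+\Pr[N_W\in W^+]=2(1-c_W).\tag{1}$$

Suppose the cells are partitioned into lists with distinct *levels* $\ell_W=1,2,\dots$. The *nested ordering* has score $h_W+\ell_W$ on $W^+$ and $h_W-\ell_W$ on $W^-$. It iterates the insertion used in [1]. If $\ell_V>\ell_W$, then all of $W$ lies between $V^+$ and $V^-$, so
$$X(V,W)=\Pr[P_V\in V^+],\quad X(W,V)=\Pr[N_V\in V^-],\quad D(V,W)=1-2c_V.\tag{2}$$

A nested ordering is *centered* if all cuts equal $1/2$. In that case $X(V,W)=X(W,V)=e_V$, where $e_V=\Pr[P_V\in V^+]$ depends only on the list $V$.

### A.3 Three lists

**Lemma 2.** *Let $g:[0,1]^2\to\mathbb R$ be continuous and nondecreasing in its second argument, with $g(s,0)\le0\le g(s,1)$ for all $s$. Any two zeros of $g$ are joined by a path on which $|g|\le\varepsilon$.*

*Proof.* For each $s$, the function $g(s,t)+\varepsilon(2t-1)$ has a unique zero $t(s)$. Uniqueness and compactness make $t(s)$ continuous, and $|g|\le\varepsilon$ on its graph. Join each given zero vertically to this graph. Monotonicity gives $|g|\le\varepsilon$ on these segments. ∎

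**Lemma 3.** *Any two centered nested orderings of the same lists are joined by a path of fractional orderings that preserve the order of each list and satisfy $|D(V,W)|\le\varepsilon$ for all lists $V,W$.*

*Proof.* It suffices to exchange two lists $V,W$ on adjacent levels $\ell,\ell+1$. For $(s,t)\in[0,1]^2$, use the scores
$$h_V+\ell+s\ \text{ on }V^+,\qquad h_V-\ell-1+t\ \text{ on }V^-,$$
$$h_W+\ell+1-s\ \text{ on }W^+,\qquad h_W-\ell-t\ \text{ on }W^-.$$
No comparison with another list changes. The two nested orderings occur at $(1,0)$ and $(0,1)$.

The function $g(s,t)=D(V,W)$ is nondecreasing in both arguments. Hence $g(s,0)\le g(1,0)=0=g(0,1)\le g(s,1)$, and Lemma 2 applies. ∎

Call an ordering of three lists *flat* if it preserves each list's order and all six cross-list values $X(V,W)$ are within $\varepsilon$ of one number $e\in[0,1]$.

**Lemma 4.** *Any three lists have a flat ordering lying on a path from Lemma 3.*

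*Proof.* Name the lists so that $e_U\le e_Z\le e_V$. Give $Z$ level 3, and exchange $U$ and $V$ as in Lemma 3. The four values involving $Z$ remain $e_Z$. The value $X(U,V)$ moves continuously from $e_U$ to $e_V$, so it equals $e_Z$ at some point. There $|X(V,U)-e_Z|\le\varepsilon$. ∎

**Lemma 5.** *Let three lists partition the cells, and let $H$ be a nonempty proper union of cells. Suppose that in each list $W$, all of $W\cap H$ precedes all of $W\setminus H$. Then every flat ordering has $D(H,H^c)\ge-2\varepsilon$.*

*Proof.* The value $X(H,H^c)$ is a weighted average of the values $X(V\cap H,W\setminus H)$ with both parts nonempty. Such a value is $1$ if $V=W$. Otherwise it compares the highest positives of $V$ with the lowest negatives of $W$, so it is at least $X(V,W)\ge e-\varepsilon$. Thus $X(H,H^c)\ge e-\varepsilon$.

Likewise, each $X(V\setminus H,W\cap H)$ is either $0$ or at most $X(V,W)\le e+\varepsilon$. Thus $X(H^c,H)\le e+\varepsilon$. ∎

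## Appendix B: Proof of Theorem 1

In all cases $K_S+K_T\le8$, so it suffices to find a fractional ordering with $\Delta\le2\varepsilon$. For $m=1$, take a centered nested ordering of the groups and use (2). Type $(2,2)$ reduces to $(2,2,2)$ by duplicating an attribute.

### B.1 Type (2,3)

Let $H$ be a group of the binary attribute, and fix a fractional ordering $f$ with values in $[0,1]$. For $t\in[-1,1]$, turn each group of the other attribute into a list, ordered by $f+t\mathbf 1_H$.

Nest these lists with fixed levels and centered cuts. Each $h_W(x)$ is continuous in $t$, and $\{h_W=1/2\}$ is null. Hence all xAUC values are continuous in $t$.

Lemmas 3 and 4 extend this path at both ends to flat orderings. Along the whole path, the ternary attribute has disparity at most $\varepsilon$. Lemma 5 gives $D(H,H^c)\ge-2\varepsilon$ at the end with $t=1$. Applied to $H^c$, it gives $D(H,H^c)\le2\varepsilon$ at the other end. By continuity, some point of the path has $|D(H,H^c)|\le2\varepsilon$.

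### B.2 Type (2,2,2)

Let $H_j^+$ and $H_j^-$ be the groups of attribute $j$.

**Step 1: eight orderings.** Fix $\sigma\in\{+,-\}^3$. Encode each cell by three bits, where bit $j$ is $1$ if the cell lies in $H_j^{\sigma_j}$. Concatenate the cells into three lists:
$$111\succ110\succ100\succ000,\qquad 011\succ010,\qquad101\succ001.$$
Each $H_j^{\sigma_j}$ meets each list in a prefix, possibly empty. By Lemmas 4 and 5, there is a fractional ordering $f_\sigma$ with
$$D(H_j^{\sigma_j},H_j^{-\sigma_j})\ge-2\varepsilon\qquad(j=1,2,3).$$

Let $\Omega$ consist of the convex combinations of the eight $f_\sigma$, shifted by arbitrary constants on cells. It is a finite-dimensional convex set on which every $D$ is continuous. For a group $H$, put
$$R(H)=\{f\in\Omega:\ D(H,H^c)\ge-2\varepsilon\}.$$
Raising scores in $H$, or lowering scores outside $H$, preserves membership in $R(H)$.

**Step 2: every loop in $R(H)$ contracts in $R(H)$.** Add a growing constant on $H$. By compactness, the whole loop eventually lies in the set of $f\in\Omega$ that place all of $H$ above all of $H^c$. This set is convex and contained in $R(H)$.

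**Step 3: $R(H)\cap R(G)$ is path-connected for groups $H,G$ of different attributes.** Put $A=H\setminus G$ and $B=G\setminus H$. Call an ordering *spread* if $H\cap G$ is above everything else and $H^c\cap G^c$ is below everything else.

In a spread ordering, $X(H,H^c)$ is a weighted average of $X(A,B)$ and $1$. Also $X(H^c,H)$ is a weighted average of $X(B,A)$ and $0$. With the symmetric facts for $G$, this gives
$$D(H,H^c)\ge D(A,B),\qquad D(G,G^c)\ge-D(A,B).\tag{3}$$

Given $f_0,f_1\in R(H)\cap R(G)$, define on $[0,1]^2$
$$F(s,t)=(1-s)f_0+sf_1+C(2t-1)\mathbf 1_A+C'(\mathbf 1_{H\cap G}-\mathbf 1_{H^c\cap G^c}).$$
Let $g(s,t)$ be the value of $D(A,B)$ under $F(s,t)$. Choose $C$ so large that $g(s,0)=-1$ and $g(s,1)=1$ for all $s$. Then choose $C'$ so large that every $F(s,t)$ is spread.

For $i=0,1$, increasing the last coefficient from $0$ to $C'$ joins $f_i$ to $F(i,1/2)$ inside $R(H)\cap R(G)$. From there we reach a zero of $g$ without leaving this set:

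- If $g(i,1/2)>0$, decrease $t$ until $g$ vanishes. We stay in $R(H)$ by (3), and in $R(G)$ because we only lower $A\subset G^c$.
- If $g(i,1/2)<0$, increase $t$ until $g$ vanishes. We stay in $R(G)$ by (3), and in $R(H)$ because we only raise $A\subset H$.

Lemma 2 joins the two zeros by a path with $|g|\le\varepsilon$. By (3), its image under $F$ lies in $R(H)\cap R(G)$.

**Step 4: a balanced ordering.** We build a continuous map $\Phi:[-1,1]^3\to\Omega$ that sends each face $z_j=\pm1$ into $R(H_j^\pm)$. Send vertex $\sigma$ to $f_\sigma$. Extend to the edges by Step 3, to the faces by Step 2, and to the interior by convexity of $\Omega$.

Let $\psi_j(z)$ be $2\varepsilon z_j$ plus the value of $D(H_j^+,H_j^-)$ under $\Phi(z)$. Then $\psi_j\ge0$ on the face $z_j=1$ and $\psi_j\le0$ on the face $z_j=-1$. The Poincaré–Miranda theorem [16] states that continuous functions on a cube with these boundary signs have a common zero. At such a zero $z$, the ordering $\Phi(z)$ has $\Delta\le2\varepsilon$. ∎

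## Appendix C: Proof of Theorem 2

### C.1 Lower bounds

**Passing to larger types.** Adding attributes or values cannot decrease $\delta$. Give all existing instances the first value of each new attribute, and fill every empty cell with $\Theta(\sqrt n)$ instances of each label. All groups then grow without bound in both labels. In every ordering, deleting the added instances changes the xAUCs of the old groups by $O(K/\sqrt n)$. So it suffices to treat Table 2. This argument also shows that the bounds do not depend on empty cells.

**Two constraints.** For distinct cells $c,d$,
$$\max(X_{cd},X_{dc})=1\ \text{ if both are perfect},\qquad\min(X_{cd},X_{dc})=0\ \text{ if both are reversed}.\tag{4}$$
Indeed, suppose both are perfect and $X_{cd}<1$. Some negative of $d$ then precedes some positive of $c$. So all positives of $d$ precede all negatives of $c$, and $X_{dc}=1$. Reversing the ranking gives the second statement.

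In the data sets of Table 2, $n\ge M$. At least a $1-1/M$ fraction of the positives of a group $S$ lie in cell $\min S$. The same holds for its negatives and cell $\max S$. Therefore
$$|X(S,T)-X_{\min S,\max T}|\le2/M.$$
Fix any cross-cell ordering and put $\gamma=\Delta+4/M$. Write $x\approx y$ for $|x-y|\le\gamma$.

**Type $(2,2,2,2)$.** The four attributes give $X_{16}\approx X_{32}$, $X_{16}\approx X_{23}$, $X_{16}\approx X_{54}$ and $X_{16}\approx X_{45}$. By (4), $1-\gamma\le X_{16}\le\gamma$. Hence $\gamma\ge1/2$.

**Type $(2,2,3)$.** We have $X_{14}\approx X_{32}$, $X_{14}\approx X_{23}$ and $X_{14}\approx X_{41}$. By (4), the first two give $X_{14}\ge1-\gamma$, and the third gives $X_{14}\le\gamma$. Hence $\gamma\ge1/2$.

**Type $(2,4)$.** We have $X_{14}\approx X_{41}$ and $X_{23}\approx X_{32}$. So $X_{14}\le\gamma$ and $X_{32}\ge1-\gamma$ by (4). The binary attribute gives $X_{14}\approx X_{32}$. Hence $\gamma\ge1/3$.

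**Type $(3,3)$.** We have
$$X_{13}\approx X_{32}\approx X_{24},\qquad X_{31}\approx X_{14}\approx X_{42}.$$
These relations are symmetric under $1\leftrightarrow3$, $2\leftrightarrow4$, so by (4) we may assume $X_{13}=1$.

Suppose $\gamma<1/3$. Then $X_{32}>2/3$ and $X_{24}>1/3$. By (4), $X_{42}=0$, so $X_{14}<1/3$ and $X_{31}<2/3$.

Since $X_{24}>X_{14}$, some positive of cell 2 precedes some positive of cell 1. Cell 2 is reversed and cell 1 is perfect, so all negatives of cell 2 precede all negatives of cell 1. This gives $X_{32}\le X_{31}$, a contradiction.

Letting $M\to\infty$ proves all the lower bounds.

### C.2 The upper bound 1/2 for every type

Take each cell as a list, and cut it so that exactly half of its positives lie in its upper part. Nest the cells, giving higher levels to cells with a higher ratio of positives to negatives. Let $\ell(x)$ be the level of the cell containing $x$.

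Let $S,T$ be disjoint unions of cells, and condition on the cells of $P_S$ and $N_T$. If $\ell(P_S)>\ell(N_T)$, then $P_S\succ N_T$ has probability exactly $1/2$. Hence
$$|X(S,T)-\tfrac12|\le\tfrac12\Pr[\ell(N_T)>\ell(P_S)]\le\tfrac12\Pr[\ell(N_T)>\ell(N_S)].$$
For the second inequality, the ratio of the probability mass function of $\ell(P_S)$ to that of $\ell(N_S)$ is nondecreasing. So $\ell(P_S)$ stochastically dominates $\ell(N_S)$.

Add the same bound with $S$ and $T$ exchanged. Since $\ell(N_S)\ne\ell(N_T)$, the two final probabilities sum to $1$. Thus $|D(S,T)|\le1/2$, and rounding gives $\Delta\le1/2+K/n$.

### C.3 The upper bound 1/3 for type (2,r)

Let $H$ be a group of the binary attribute. Order each of the $r$ groups of the other attribute by $f+t\mathbf 1_H$, as in B.1. Nest these lists with fixed levels and cuts in $[1/3,2/3]$. By (2), the $r$-valued attribute has disparity at most $1/3$.

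At $t=1$, each list satisfies $W\cap H=\{h_W>b_W\}$ for some $b_W$. Let $c_W$ be the point of $[1/3,2/3]$ nearest to $b_W$. We claim that, for each label, at least a third of $W\cap H$ lies in $W^+$ and at least a third of $W\setminus H$ lies in $W^-$.

- If $c_W=b_W$, this is immediate.
- If $b_W<1/3$, then $W^+\subset H$ and $W\setminus H\subset W^-$. The two probabilities in (1) sum to $4/3$, so each is at least $1/3$.
- The case $b_W>2/3$ is symmetric.

Now draw a point of $V\cap H$ and a point of $W\setminus H$, with any prescribed labels. If $V\ne W$, the claim for the list of higher level shows that the first precedes the second with probability at least $1/3$. If $V=W$, the probability is $1$. Hence $X(H,H^c)\ge1/3$ and $X(H^c,H)\le2/3$, so $D(H,H^c)\ge-1/3$.

Symmetrically, at $t=-1$ some cuts in $[1/3,2/3]$ give $D(H,H^c)\le1/3$. Interpolate $t$ and the cuts linearly. All xAUCs vary continuously, as in B.1, so at some point $|D(H,H^c)|\le1/3$. Rounding gives $\Delta\le1/3+K/n$. ∎

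## Appendix D: Proof of Theorem 3

Put $\theta=(\kappa-1)/(\kappa+1)$.

### D.1 Upper bound

Take a centered nested ordering of the nonempty cells, so that $X_{cd}=X_{dc}$. For disjoint groups $S,T$,
$$D(S,T)=\sum_{c\subset S,\ d\subset T}X_{cd}\,(\pi_{cd}-\pi'_{cd}).$$
Here $\pi$ and $\pi'$ are the distributions of the cells of $(P_S,N_T)$ and $(N_S,P_T)$. Thus $|D(S,T)|$ is at most their total variation distance.

The ratio $\pi_{cd}/\pi'_{cd}$ varies by a factor of at most $\kappa^2$. Take an event with probabilities $x>x'$ under the two distributions, and put $a=\sqrt{x(1-x')}$ and $b=\sqrt{x'(1-x)}$. Then $a\le\kappa b$, and $a+b\le1$ by Cauchy–Schwarz. Therefore
$$x-x'=a^2-b^2\le\frac{a-b}{a+b}\le\theta.$$
Lemma 1 gives $\Delta\le\theta+K/n$.

### D.2 Lower bounds

As in C.1, it suffices to treat the four minimal types. The added cells can be perfect and have the base rate of cell 1.

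Fix rationals $u>v>0$ with $u+v=1$, and put $w=u-v=u^2-v^2$. Each example has four cells. We give their counts (positives, negatives) up to a common factor proportional to $L$.

In an uninformative cell, the fractions of positives and of negatives above any threshold differ by at most $1/L$. So we may exchange $P_c$ and $N_c$ in a comparison with another cell at cost $1/L$. In particular, $X_{cd}+X_{dc}=1+O(1/L)$ for two uninformative cells. We omit $O(1/L)$ terms below. They are uniform over orderings.

**Types $(2,4)$ and $(2,2,3)$.** Use the attributes of Table 2. Cells 1 and 4 are now perfect, with counts $(u^2,v^2)$ and $(v^2,u^2)$. Cells 2 and 3 are uninformative, each with counts $(uv,uv)$. Expanding gives
$$D(12,34)=uv(D_{13}+D_{24})+(u^2X_{14}-v^2X_{41})-(u^2X_{32}-v^2X_{23}).$$
In both types $|D_{14}|\le\Delta$, so $X_{14}\ge1-\Delta$ by (4). Using $X_{23}+X_{32}=1$, we get
$$D(12,34)\ge\frac w2-u^2\Delta+uv(D_{13}+D_{24})-\frac{u^2+v^2}2D_{32}.\tag{5}$$

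For type $(2,4)$, every $D$ in (5) is at most $\Delta$ in absolute value. Since $u^2+2uv\le1$, we obtain $\Delta\ge w/5$.

For type $(2,2,3)$, average (5) with its image under $2\leftrightarrow3$. The last term cancels, and the preceding term becomes $uv\,(D(1,23)+D(23,4))$. Hence $\Delta\ge w/4$.

**A second data set.** For the other two types, cells 1 and 3 are perfect with counts $(u,v)$. Cells 2 and 4 are uninformative with counts $(v,u)$. The attributes below are symmetric under $1\leftrightarrow3$, $2\leftrightarrow4$. By (4) we may assume $X_{13}=1$. Put $y=X_{31}$.

**Type $(3,3)$.** Use the attributes 1/2/34 and 12/3/4. For $c\in\{1,2\}$ and $d\in\{3,4\}$,
$$D(c,34)=vX_{c3}+uX_{c4}-uX_{3c}-vX_{4c},$$
$$D(d,12)=vX_{d1}+uX_{d2}-uX_{1d}-vX_{2d}.$$
These four quantities sum to $w(X_{24}+X_{42}-X_{13}-X_{31})=-wy$. Hence $y\le4\Delta/w$.

The inequality $D(3,12)\ge-\Delta$ gives $1-X_{32}\le(\Delta+vy)/u\le2\Delta+y$. Therefore
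$$\Pr[N_1\succ N_2]\ge\Pr[N_1\succ P_3\succ N_2]\ge X_{32}-y\ge1-2\Delta-2y.$$
Cell 1 is perfect, so $X_{12}\ge\Pr[N_1\succ N_2]$. Cell 2 is uninformative, so $X_{21}=1-\Pr[N_1\succ N_2]$. Thus $\Delta\ge D_{12}\ge1-4\Delta-4y$, which gives $\Delta\ge w/21$.

**Type $(2,2,2,2)$.** Let attribute $c$ separate cell $c$ from the other three. Put $\alpha=u/(u+2v)$ and $\beta=v/(v+2u)$. Then
$$\alpha-\beta=\frac{2w}{2+uv}\ge\frac{8w}9,\qquad\alpha+\beta=\frac{1+u^2+v^2}{2+uv}\ge\frac23.$$
We have
$$D(1,234)=\beta X_{13}+(1-\beta)X(1,24)-\alpha X_{31}-(1-\alpha)X(24,1),$$
$$D(2,134)=\alpha X_{24}+(1-\alpha)X(2,13)-\beta X_{42}-(1-\beta)X(13,2).$$
The other two disparities follow by symmetry. The four sum to $-(\alpha-\beta)y$, so $y\le9\Delta/(2w)$.

Since cells 1 and 3 are perfect,
$$X(3,24)-X(1,24)\le\Pr[P_3\succ P_1]\le y,\qquad X(24,1)-X(24,3)\le\Pr[N_3\succ N_1]\le y.$$
Consequently,
$$2\Delta\ge D(1,234)-D(3,124)\ge(\alpha+\beta)(1-y)-(2-\alpha-\beta)y\ge\tfrac23-2y.$$
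This gives $\Delta\ge w/17$.

**Choice of $u$ and $v$.** The two data sets have odds ratios $(u/v)^4$ and $(u/v)^2$. In each case, let this ratio increase to $\kappa$.

We have $w=\tanh(\frac12\ln(u/v))$ and $\theta=\tanh(\frac12\ln\kappa)$. By concavity of $\tanh$ on $[0,\infty)$, the limit of $w$ is at least $\theta/4$ for the first data set and at least $\theta/2$ for the second. All four lower bounds are therefore at least $\theta/42$. ∎

## Appendix E: Proof of Proposition 1

Fix a fractional ordering with values in $[0,1]$, and shift each cell $c$ by $s_c\in[-1/\varepsilon,0]$. The map $s\mapsto(-\mathrm{PRF}(c)/\varepsilon)_c$ sends this cube continuously into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, suppose $\mathrm{PRF}(c)-\mathrm{PRF}(d)>\varepsilon$. Then $s_d-s_c>1$, so all of $d$ precedes all of $c$. This implies $\mathrm{PRF}(d)\ge\mathrm{PRF}(c)$, a contradiction.

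Hence the PRF values of all cells lie in an interval of length $\varepsilon$. The PRF of a group is a weighted average of these values, so it lies in the same interval. Rounding by Lemma 1 changes it by at most $K/n$. Letting $\eta,\varepsilon\to0$ as in A.1 completes the proof. ∎
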